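\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ts}{\Theta^{\ast}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{Iterative Thresholding for High-Accuracy Sparse Inverse Covariance Estimation in Output-Sensitive Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-regularized maximum likelihood estimator of an inverse covariance matrix is most useful when it is sparse and well-conditioned. This paper shows that these two properties alone make it cheap to compute to high accuracy. If the $p\times p$ optimal point has $m$ nonzero entries and condition number $\kappa$, a randomized thresholding method (\texttt{SG-ISTA}) finds it to a tolerance $\varepsilon$ in $\kappa^5pm\,\mathrm{polylog}(p\kappa/\varepsilon)$ arithmetic operations. Nothing is assumed about the graph, neither $m$ nor $\kappa$ has to be known, and the output is certified. For bounded $\kappa$ and bounded average degree, the time is nearly linear in the size of the input and the memory is nearly linear in the size of the output. Earlier high-accuracy guarantees for general graphs cost at least one dense matrix inversion. Two lower bounds are also given. The proximal gradient method \texttt{G-ISTA} can need $\Omega(p^{1/5})$ iterations when $\kappa\le2$, however its step sizes are chosen. Under the combinatorial clique hypothesis, the exponent of $pm$ cannot be lowered by a combinatorial algorithm.
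\end{abstract}

\section{Introduction}

In genomics, finance and the earth sciences it is common to observe many thousands of variables on a modest number of samples. Gaussian graphical models describe such data through the zeros of the inverse covariance matrix, which correspond to conditional independences. Given a $p\times p$ sample covariance matrix $S\succeq0$ and a penalty $\rho>0$, the standard estimator \cite{Banerjee,Friedman} is
\begin{equation}\label{eq:problem}
\Ts=\arg\min_{\Theta\succ0}F(\Theta),\qquad F(\Theta)=-\log\det\Theta+\ip{S}{\Theta}+\rho\norm{\Theta}_1 .
\end{equation}
Here $\ip{S}{\Theta}=\Tr(S\Theta)$. The norms $\norm{\cdot}_1$ and $\norm{\cdot}_\infty$ are entrywise, $\norm{\cdot}_0$ counts nonzero entries, and $\norm{\cdot}_2$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms. Write
\[
m=\norm{\Ts}_0\ge p,\qquad \kappa=\lambda_{\max}(\Ts)/\lambda_{\min}(\Ts).
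\]

Guillot, Rajaratnam, Rolfs, Maleki and Wong \cite{GISTA} solved Problem \eqref{eq:problem} by a proximal gradient method, \texttt{G-ISTA}. They related its linear rate to $\kappa$, and observed that it is fastest when the estimator is sparse and well-conditioned. Their guarantee only partly reflects this observation. It bounds the eigenvalues of the iterates through a Frobenius norm, which puts a factor $p$ in the iteration count, and each iteration inverts a matrix at a cost of order $p^3$ however small $m$ is. This raises the question of whether sparsity and conditioning of the \emph{optimal point} really make Problem \eqref{eq:problem} easy.

In this paper the question is answered affirmatively. A ``sketched graphical iterative shrinkage thresholding algorithm'', \texttt{SG-ISTA}, is shown to solve every instance of Problem \eqref{eq:problem} to a tolerance $\varepsilon$ in
\begin{equation}\label{eq:headline}
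\Ot(\kappa^5\,p\,m)\ \text{ operations},
\end{equation}
where the dependence on $1/\varepsilon$ is polylogarithmic (Theorem \ref{thm:main}). When $\kappa=O(1)$ and $m=O(p)$, this is the cost of reading $S$, up to logarithms, and the working memory is $\Ot(p)$. The graph may contain hubs, dense clusters or expanders.

The loss of control over the eigenvalues in \cite{GISTA} is also shown to be real. No step size rule gives \texttt{G-ISTA} an iteration count that depends only on $\kappa$ and logarithms (Theorem \ref{thm:gista}). Finally, the product $pm$ in \eqref{eq:headline} is shown to be conditionally optimal among methods that do not use fast matrix multiplication (Theorem \ref{thm:clique}).

Section \ref{sec:prior} reviews earlier algorithms, and Section \ref{sec:method} formulates \texttt{SG-ISTA}. Section \ref{sec:convergence} contains the main result and Section \ref{sec:lower} the lower bounds. Section \ref{sec:conclusion} concludes. The longer proofs are in the Supplementary section.

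\section{Prior Work}\label{sec:prior}

Solvers for Problem \eqref{eq:problem} work either with the covariance matrix (dual methods) or with its inverse (primal methods). For general graphs, we know of no earlier method with polylogarithmic dependence on $1/\varepsilon$ whose proven cost is below that of one dense inversion, even when $m=O(p)$ and $\kappa=O(1)$.

\subsection{Dual Methods}

The block methods of \cite{Banerjee} and \cite{Friedman} (\texttt{glasso}) store a dense covariance estimate and solve $p$ lasso problems per sweep. The smoothing methods of \cite{dAspremont,Lu} confine the spectrum to an interval, at the price of a dense eigendecomposition in each iteration.

\subsection{Primal Methods}

The rate proved for \texttt{G-ISTA} \cite[Theorem 3]{GISTA} gives $\Ot(p\beta^2/\alpha^2)$ iterations, where $\alpha I\preceq\Ts\preceq\beta I$ are a priori bounds. Atchad\'e, Mazumder and Chen \cite[Corollary 5]{Atchade} obtain a rate governed by $\kappa$ from some unspecified iteration onward. They also replace the inverse by a Monte Carlo estimate with a growing sample size, although their total cost remains cubic. \texttt{QUIC} \cite{QUIC} is a proximal Newton method, and the variant in \cite{TranDinh} trades inversions for dense matrix products. The large-scale solvers of \cite{BigQUIC,Treister,SQUIC} use sparse working sets, together with iterative solves or sparse approximate inverses. They are effective in practice but come without a bound such as \eqref{eq:headline}.

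\subsection{Methods for Special Graphs}

Problem \eqref{eq:problem} splits over the connected components of the thresholded matrix $S$ \cite{MazumderHastie}, and under further conditions thresholding gives the exact support \cite{Fattahi}. The closest result to ours is that of Zhang, Fattahi and Sojoudi \cite{Zhang}. They obtain nearly linear time when thresholding identifies the support \emph{and} the support has a chordal embedding with $O(p)$ edges. Neither condition is needed here. They also point out an obstacle for general methods: the iterates may be dense although the solution is sparse.

\subsection{Techniques Used Here}

The outer iteration below is the accelerated scheme of \cite{Auslender,Tseng}, with inexact gradients as in \cite{Schmidt}. Keeping iterates sparse by greedy selection or continuation is a familiar idea \cite{Shalev,XiaoZhang,Axiotis,Garber}, as is the quadratic continuation of the logarithm \cite{Owen}. Gradients are estimated with the randomized range finder \cite{Halko} and CountSketch \cite{Charikar}. The main new point is a balance between the width of the spectrum of an iterate and the accuracy required of its gradient (Section \ref{sec:gradient}). That thresholding can destroy positive definiteness is studied in \cite{GuillotRajaratnam}. The clique reduction uses the layered graphs of \cite{Lincoln}, and follows \cite{Musco} in reading cycle counts from a power series.

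\section{Methodology}\label{sec:method}

Costs are counted in exact real arithmetic. Elementary functions and random draws have unit cost, and memory does not include the read-only input $S$. The notation $\Ot$ hides powers of the logarithms of $p\ge2$, $\kappa$, the inverse tolerance and the inverse failure probability. Diagonalizing an $r\times r$ symmetric matrix is charged $\Ot(r^3)$ and treated as exact. This is harmless: at that cost Jacobi's method diagonalizes a matrix within any required distance of the given one \cite{Golub}, and only Lipschitz functions of the matrix are used.

\subsection{Graphical Iterative Shrinkage Thresholding (\texttt{G-ISTA})}

The optimal point is characterized by
\begin{equation}\label{eq:kkt}
(\Ts)^{-1}-S\in\rho\,\partial\norm{\Ts}_1 .
\end{equation}
In particular $[(\Ts)^{-1}]_{ii}=S_{ii}+\rho$ and $\ip{S}{\Ts}+\rho\norm{\Ts}_1=p$. Let $\eta_\rho$ apply $x\mapsto\sgn(x)(|x|-\rho)_+$ to each entry of a matrix. \texttt{G-ISTA} is the iteration $\Theta_{t+1}=\cT_{\zeta_t}(\Theta_t)$, where
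\[
\cT_\zeta(\Theta)=\eta_{\zeta\rho}\big(\Theta-\zeta(S-\Theta^{-1})\big)
\]
and the steps $\zeta_t>0$ keep the iterates positive definite. By \eqref{eq:kkt}, $\Ts$ is the only positive definite fixed point of $\cT_\zeta$.

All other scalar functions act on symmetric matrices through their eigenvalues. If $X$ and $Y$ have eigenpairs $(\lambda_i,x_i)$ and $(\mu_j,y_j)$, then $\norm{u(X)-u(Y)}_F^2=\sum_{i,j}(u(\lambda_i)-u(\mu_j))^2(x_i^Ty_j)^2$. Hence an $L$-Lipschitz scalar function is $L$-Lipschitz on matrices in the Frobenius norm. This recovers the contraction estimate of \cite{GISTA}:
\begin{equation}\label{eq:contraction}
\norm{\cT_\zeta(X)-\cT_\zeta(Y)}_F\le\max_{a\le s\le b}|1-\zeta/s^2|\;\norm{X-Y}_F\qquad\text{if }0\prec aI\preceq X,Y\preceq bI .
\end{equation}

There are three obstacles to a bound such as \eqref{eq:headline}. The iterates can be badly conditioned, they can be dense, and their gradients are expensive. These are addressed in turn.

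\subsection{An Extended Objective}

Replacing $(S,\rho)$ by $(bS,b\rho)$ replaces $\Ts$ by $\Ts/b$. For now, let $\kappa\ge2$ and $m\ge p$ denote known integers such that
\begin{equation}\label{eq:assumption}
\kappa^{-1}I\preceq\Ts\preceq I,\qquad\norm{\Ts}_0\le m .
\end{equation}
The need to know them is removed in Theorem \ref{thm:main}.

Fix an integer $\nu\ge2$. Let $\chi$ be the indicator of $[\frac3{4\kappa},1+\frac1{4\kappa}]$ convolved $\nu$ times with the uniform density on $[-\frac1{4\nu\kappa},\frac1{4\nu\kappa}]$. Then $0\le\chi\le1$, $\chi=1$ on $[\frac1\kappa,1]$, and $\chi=0$ outside $[\frac1{2\kappa},1+\frac1{2\kappa}]$. Define
\[
\phi(x)=-\frac54+\int_1^x\chi(s)\Big(\frac1{s^2}-\frac14\Big)ds,\qquad h(x)=-\frac18+\int_1^x\phi(s)\,ds\qquad(x\in\mathbb R).
\]

\begin{lemma}\label{lem:phi}
On $[1/\kappa,1]$, $h(x)=-\log x-x^2/8$. On $\mathbb R$, $0\le\phi'\le4\kappa^2$ and $|\phi|\le3\kappa$. The function $\phi$ is constant on $(-\infty,0]$ and on $[2,\infty)$. For $B\ge1$, its Chebyshev interpolant on $[-B,B]$ of degree $D=\nu+\lceil16\nu\kappa B\rceil$ has uniform error at most $6\kappa^22^{-\nu}$, and can be computed in $D^2\,\mathrm{poly}(\nu)$ operations.
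\end{lemma}
\begin{proof}
See Section \ref{app:phi}.
\end{proof}

On the space of all symmetric matrices, set
\[
\widetilde F=f_0+g_0,\qquad f_0(X)=\Tr h(X),\qquad g_0(X)=\tfrac18\norm{X}_F^2+\ip{S}{X}+\rho\norm{X}_1 .
\]
The function $f_0$ is convex, and its gradient $\phi(X)$ is $4\kappa^2$-Lipschitz. On $\kappa^{-1}I\preceq X\preceq I$, the functions $\widetilde F$ and $F$ have the same values and subgradients. So $\Ts$ minimizes $\widetilde F$, and
\begin{equation}\label{eq:growth}
\Delta(X):=\widetilde F(X)-\widetilde F(\Ts)\ge\tfrac18\norm{X-\Ts}_F^2 .
\end{equation}
The iterates are now free to leave the positive definite cone.

\subsection{Sketched Graphical Iterative Shrinkage Thresholding (\texttt{SG-ISTA})}

Algorithm \ref{alg} applies accelerated thresholding to $\widetilde F$, but admits only a limited number of new entries in each iteration. For a tolerance $\sigma\in(0,1)$ its parameters are
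\begin{equation}\label{eq:parameters}
\begin{gathered}
\theta=\frac1{16\kappa},\qquad T=\Big\lceil32\kappa\log\frac{8p\kappa}{\sigma^2}\Big\rceil,\qquad K=(2+32\kappa T)m,\\
R_t^2=p\kappa\Big(1-\frac\theta2\Big)^t,\qquad \xi_t=\frac{R_t}{4\sqrt K}<1,
\end{gathered}
\end{equation}
and $\nu$ is the least integer with $6\kappa^22^{-\nu}\le\xi_T/4$. Thus $T=\Ot(\kappa)$, $K=\Ot(\kappa^2m)$ and $\nu=\Ot(1)$.

\begin{algorithm}[ht]
\small
\caption{\texttt{SG-ISTA} for Problem \eqref{eq:problem}}\label{alg}
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$S$, $\rho$, bounds $\kappa$ and $m$, tolerance $\sigma$. Set $X_0=Z_0=\kappa^{-1}I$ and $\cA_0=\{(i,i):1\le i\le p\}$.}
\For{$t=0,\dots,T-1$}{
\textit{(1) Interpolate:} $Y_t=(1-\theta)X_t+\theta Z_t$.\;
\textit{(2) Sketch the gradient:} generate the entries of a symmetric $G_t$ with $\norm{G_t-\phi(Y_t)}_\infty\le\xi_t$, as in Section \ref{sec:gradient}.\;
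\textit{(3) Threshold:} $U_t=\frac4{2\kappa+1}\,\eta_\rho\big(\frac\kappa2Z_t-G_t-S\big)$.\;
\textit{(4) Admit entries:} form $\cA_{t+1}$ by adding to $\cA_t$ the $16\kappa m$ pairs $\{(i,j),(j,i)\}$ outside it with largest $|[U_t]_{ij}|$, or all such pairs if fewer remain.\;
\textit{(5) Update:} let $Z_{t+1}$ equal $U_t$ on $\cA_{t+1}$ and $0$ elsewhere, and let $X_{t+1}=(1-\theta)X_t+\theta Z_{t+1}$.\;
}
\Output{$X_T$.}
\end{algorithm}

The matrices $X_t,Y_t,Z_t$ are supported on $\cA_t$, and $|\cA_t|+m\le K$. The dense matrices $G_t$ and $U_t$ are never stored. Their entries are processed as they are generated, and the candidates for Step (4) are kept in a heap. Apart from Step (2), an iteration costs $\Ot(p^2)$ operations and $O(K)$ memory.

\subsubsection{Computation of the gradient}\label{sec:gradient}

Write $Y,R,\xi$ for $Y_t,R_t,\xi_t$. If $K\ge p^2$, then $\phi(Y)$ is computed by diagonalization. Otherwise, set
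\begin{equation}\label{eq:rBN}
r=\lfloor K/p\rfloor,\qquad B=1+\frac{8R}{\sqrt r},\qquad N=\min\big\{p,\lceil64\kappa^2/\xi^2\rceil\big\},
\end{equation}
and carry out three steps, which are specified fully in Section \ref{app:gradient}.
\begin{enumerate}
\item Subtract from $Y$ a matrix of rank at most $r$, so that the result $\widehat Y$ has spectrum in $[-3B,3B]$ and $\phi(\widehat Y)\approx\phi(Y)$.
\item Replace $\phi$ by its Chebyshev interpolant $\widehat\phi$ on $[-3B,3B]$, of degree $\Ot(\kappa B)$.
\item Estimate all entries of $\widehat\phi(\widehat Y)$ from its products with $\Ot(N)$ vectors.
\end{enumerate}
The work is proportional to $NB$. Suppose for simplicity that $\kappa=O(1)$. Far from the optimal point the spectrum may be wide, with $B\approx R\sqrt{p/K}$, but a crude gradient suffices and $N\approx K/R^2$ is small. Near the optimal point all $p$ columns are needed, but then $B=O(1)$. In both cases $NB=O(p)$.

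\section{Convergence Analysis}\label{sec:convergence}

The first result shows that neither the limited admission of entries nor the gradient errors spoil the accelerated rate.

\begin{thm}\label{thm:convergence}
Assume \eqref{eq:assumption}, and let $t\le T$. If $\norm{G_s-\phi(Y_s)}_\infty\le\xi_s$ for all $s<t$, then
\[
\norm{X_t-\Ts}_F\le\sqrt8\,R_t\qquad\text{and}\qquad\norm{Y_t-\Ts}_F\le8R_t .
\]
For $t=T$ this gives $\norm{X_T-\Ts}_F\le\sigma$.
\end{thm}
\begin{proof}
See Section \ref{app:convergence}.
\end{proof}

The bound on $Y_t$ is in turn what makes the next gradient affordable.

\begin{thm}\label{thm:gradient}
For any $\delta\in(0,1)$, Step (2) of Algorithm \ref{alg} can be implemented so that it always uses $\Ot(\kappa^2pK)$ operations and $\Ot(K)$ memory, with the following guarantee. If \eqref{eq:assumption} holds and $\norm{Y_t-\Ts}_F\le8R_t$, then $\norm{G_t-\phi(Y_t)}_\infty\le\xi_t$ with probability at least $1-\delta$.
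\end{thm}
\begin{proof}
See Section \ref{app:gradient}.
\end{proof}

To dispense with \eqref{eq:assumption}, the bounds are guessed and the answer is checked. A single \texttt{G-ISTA} step provides the check.

\begin{lemma}\label{lem:test}
Let $\kappa\ge2$ and $0<\sigma_1\le1/(4\kappa)$ be arbitrary, and let $X$ be symmetric with $\norm{X}_0\le K$, where $K\ge p$. There is a deterministic test, using $\Ot(\kappa pK)$ operations and $O(K)$ memory, with two properties.
\begin{enumerate}
\item If it accepts, then $\norm{X-\Ts}_F\le\sigma_1$ and $\lambda_{\min}(\Ts)\ge1/(4\kappa)$.
\item It accepts if $\kappa^{-1}I\preceq\Ts\preceq I$ and $\norm{X-\Ts}_F\le\sigma_1/(256\kappa^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section \ref{app:test}.
\end{proof}

The main result of the paper follows.

\begin{thm}\label{thm:main}
There is a randomized algorithm which takes only $S\succeq0$, $\rho>0$ and $\varepsilon,\delta\in(0,1)$ as input, terminates almost surely, and returns $\widehat\Theta\succ0$ such that
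\[
\norm{\widehat\Theta-\Ts}_F\le\varepsilon\,\lambda_{\min}(\Ts),\qquad F(\widehat\Theta)-F(\Ts)\le\varepsilon,\qquad\operatorname{supp}\widehat\Theta\subseteq\operatorname{supp}\Ts .
\]
Let $m=\norm{\Ts}_0$ and let $\kappa$ be the condition number of $\Ts$. With probability at least $1-\delta$, the algorithm uses $\Ot(\kappa^5pm)$ operations and $\Ot(\kappa^5m)$ memory. If bounds as in \eqref{eq:assumption} are supplied, $\Ot(\kappa^2m)$ memory suffices.
\end{thm}

\begin{proof}
Run Algorithm \ref{alg} with failure probability $\delta/T$ in each call of Step (2). A run always takes $\Ot(T\kappa^2pK)=\Ot(\kappa^5pm)$ operations and $\Ot(\kappa^2m)$ memory, in terms of the bounds it was given. If these satisfy \eqref{eq:assumption}, then Theorems \ref{thm:convergence} and \ref{thm:gradient}, applied alternately, give $\norm{X_T-\Ts}_F\le\sigma$ with probability at least $1-\delta$.

A \emph{guess} is a triple
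\[
\hat\kappa\in\{2,4,8,\dots\},\qquad\hat m\in\{p,2p,4p,\dots\},\qquad b\in\{2^i/(S_{11}+\rho):0\le i\le\log_2\hat\kappa\}.
\]
To try a guess, rescale the data by $b$ and put $\sigma_1=\varepsilon/(32\hat\kappa p^2)$. Then run Algorithm \ref{alg} with $\hat\kappa$, $\hat m$ and $\sigma=\sigma_1/(256\hat\kappa^2)$, and apply Lemma \ref{lem:test} to its output. In round $s=1,2,\dots$, try all $O(s^3)$ guesses with $\hat\kappa^5\hat m\le2^sp$, and stop at the first acceptance.

By \eqref{eq:kkt}, $\lambda_{\min}(\Ts)\le1/(S_{11}+\rho)\le\lambda_{\max}(\Ts)$. Hence there is a guess with
\[
2\kappa\le\hat\kappa<4\kappa,\qquad m\le\hat m<2m,\qquad\lambda_{\max}(\Ts)\le b<2\lambda_{\max}(\Ts),
\]
and it satisfies \eqref{eq:assumption} after rescaling. It is first tried in a round with $2^sp=O(\kappa^5m)$, and again in every later round. Each time it is accepted with probability at least $1-\delta$. This proves termination and the bounds on the cost. If valid bounds are supplied, only that guess is tried.

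Let $X$ be the accepted matrix. The conclusions are invariant under rescaling, so we work with the rescaled problem. Obtain $\widehat\Theta$ by zeroing the entries of $X$ of magnitude at most $\sigma_1$. This removes every entry outside the support of $\Ts$. With $\lambda=\lambda_{\min}(\Ts)\ge1/(4\hat\kappa)$ and $E=\widehat\Theta-\Ts$,
\[
\norm{E}_F\le2p\sigma_1\le\varepsilon\lambda/(4p).
\]
In particular $\widehat\Theta\succeq\frac\lambda2I$. By \eqref{eq:kkt}, $\norm{S-(\Ts)^{-1}}_\infty\le\rho\le1/\lambda$. Taylor's theorem now gives
\[
F(\widehat\Theta)-F(\Ts)\le2\rho\norm{E}_1+2\lambda^{-2}\norm{E}_F^2\le\varepsilon/2+\varepsilon^2/(8p^2)\le\varepsilon .\qedhere
\]
\end{proof}

\begin{remark}
Forming $S$ from $n$ samples in the usual way costs $np^2$ operations. If $\kappa=O(1)$ and the estimated graph has average degree at most $n$, then solving Problem \eqref{eq:problem} is no more expensive than this, up to logarithms.
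\end{remark}

\begin{remark}
The penalty may be replaced by $\sum_{i,j}\sup_{u\in I_{ij}}u\Theta_{ij}$ for any nonempty closed intervals $I_{ij}=I_{ji}$, provided that a minimizer exists. Thresholding at level $\zeta\rho$ becomes $x\mapsto x-\operatorname{proj}_{\zeta I_{ij}}(x)$, and $S_{ii}+\rho$ becomes $S_{ii}+\sup I_{ii}$. Except in the final bound on the objective value, the proofs use only that the penalty is separable, convex and positively homogeneous. The other conclusions of Theorem \ref{thm:main} therefore hold for weighted penalties, for sign constraints, and for maximum likelihood estimation on an arbitrary prescribed graph.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Iteration Complexity of \texttt{G-ISTA}}

The starting point recommended in \cite{GISTA} has diagonal entries $(S_{ii}+\rho)^{-1}$. The next result covers Barzilai--Borwein steps with backtracking, exact line search, and even steps chosen with knowledge of $\Ts$.

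\begin{thm}\label{thm:gista}
There is a constant $c_0>0$ such that, for infinitely many $p$, some instance of Problem \eqref{eq:problem} with $S\succ0$, $S_{ii}+\rho=1$ and $\frac23I\preceq\Ts\preceq\frac43I$ has the following property. Let $\Theta_0=I$ and $\Theta_{t+1}=\cT_{\zeta_t}(\Theta_t)$, for any steps $\zeta_t>0$ that keep the iterates positive definite. Then
\[
\norm{\Theta_t-\Ts}_F\ge1\qquad\text{for all }t\le c_0\,p^{1/5}.
\]
With the exponent $1/9$ in place of $1/5$, one may also require $\norm{\Ts}_0\le2p$.
\end{thm}
\begin{proof}
See Section \ref{app:gista}.
\end{proof}

The mechanism is as follows. A normalized Hadamard matrix of order $n$ has spectral norm $1$, while the matrix of its positive entries has norm about $\sqrt n/2$. Thresholding can therefore turn a mild gradient into a step with a large negative eigenvalue. The instance consists of many blocks in which this happens at different times, so that at each iteration some block forbids a long step.

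\subsection{Optimality of the Running Time}

Any algorithm needs $\Omega(p^2)$ operations, since one off-diagonal pair hidden in a diagonal $S$ can change the solution. So for $m=O(p)$ and $\kappa=O(1)$, Theorem \ref{thm:main} is optimal up to logarithms. For denser solutions there is the following reduction.

\begin{thm}\label{thm:clique}
Fix $\ell\ge1$ and let $k=2\ell+1$. From a graph on $n$ vertices one can construct, in time $O(n^{k-1})$, two instances of Problem \eqref{eq:problem} with
\[
p=kn^\ell,\qquad m=O(n^{\ell+1}),\qquad\kappa\le2,
\]
and with rational data of $O(\log n)$ bits per entry. Their solutions, to Frobenius accuracy $(8p)^{-k^2}$, determine in $O(n^{\ell+1})$ further operations whether the graph has a $k$-clique.
\end{thm}
\begin{proof}
See Section \ref{app:clique}.
\end{proof}

Here $pm=O(n^k)$. A solver running in time $(pm)^{1-\gamma}\,\mathrm{polylog}(1/\varepsilon)$ for $\kappa\le2$, with $\gamma>0$, would thus detect $k$-cliques in time $O(n^{k-\gamma'})$ for some $\gamma'>0$. The combinatorial $k$-clique hypothesis \cite[Hypothesis 1.3]{Lincoln} asserts that no combinatorial algorithm does so. As usual, ``combinatorial'' is an informal term for algorithms that avoid fast matrix multiplication, as \texttt{SG-ISTA} does.

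\section{Conclusion}\label{sec:conclusion}

Sparsity and conditioning of the optimal point were shown to control the whole cost of sparse inverse covariance estimation, with no assumption on the graph. They do not control the iteration count of \texttt{G-ISTA}, whose steps are limited by the need to stay positive definite. The method given here lets its iterates leave the cone, keeps them sparse, and computes gradients only as accurately as needed. The results are theoretical. The constants are large, rounding errors have not been analyzed, and no timings are reported. The best exponent of $\kappa$ in \eqref{eq:headline} remains open.

\appendix
\section{Supplementary material}

\subsection{Proof of Lemma \ref{lem:phi}}\label{app:phi}

On the support of $\chi$ we have $0\le s^{-2}-\frac14\le4\kappa^2$. Integration gives $-2\kappa-\frac14\le\phi\le0$ on $\mathbb R$, and $\phi(x)=-1/x-x/4$ on $[1/\kappa,1]$. Only the claims about the interpolant remain.

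The derivative of a convolution with a uniform density of width $1/(2\nu\kappa)$ is a difference quotient. Hence $|\chi^{(j)}|\le(4\nu\kappa)^j$ for $j\le\nu$, almost everywhere when $j=\nu$. On the support of $\chi$, the $j$th derivative of $s^{-2}-\frac14$ has modulus at most $4\kappa^2(j+1)!\,(2\kappa)^j\le4\kappa^2(4\nu\kappa)^j$. By Leibniz's rule, $\phi^{(\nu)}$ is Lipschitz with constant $4\kappa^2(8\nu\kappa)^\nu$. It vanishes outside an interval of length one. So the $\nu$th derivative of $s\mapsto\phi(Bs)$ has total variation $V\le4\kappa^2(8\nu\kappa B)^\nu$.

We use \cite[Theorem 7.2]{Trefethen}. If a function and its first $\nu-1$ derivatives are absolutely continuous on $[-1,1]$, and its $\nu$th derivative has total variation $V$, then its Chebyshev interpolant of degree $D>\nu$ has error at most $4V/(\pi\nu(D-\nu)^\nu)$. Here this is at most $6\kappa^22^{-\nu}$.

Finally, $\chi$ is a spline with $O(\nu)$ pieces of degree at most $\nu$, so $\phi$ can be evaluated in closed form in $\mathrm{poly}(\nu)$ operations. Each coefficient of the interpolant is a cosine sum of $D+1$ such values.\qed

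\subsection{Proof of Theorem \ref{thm:convergence}}\label{app:convergence}

Write $e_t=\norm{Z_t-\Ts}_F$, $d_t=\norm{Z_{t+1}-Z_t}_F$ and $\Gamma=\frac\kappa2+\frac14\le\frac58\kappa$. The first lemma bounds the effect of the entries refused in Step (4) by the movement of the entries admitted.

\begin{lemma}\label{lem:admission}
For every $t<T$,
\[
\ip{G_t}{Z_{t+1}-\Ts}+g_0(Z_{t+1})-g_0(\Ts)\le\frac\kappa4e_t^2-\frac\kappa8d_t^2-\Big(\frac\kappa4+\frac3{32}\Big)e_{t+1}^2 .
\]
\end{lemma}

\begin{proof}
Let $V=\frac\kappa2Z_t-G_t-S$, so that $\Gamma U_t=\eta_\rho(V)$, and let
\[
q(U)=\ip{G_t}{U}+g_0(U)+\frac\kappa4\norm{U-Z_t}_F^2=\frac\Gamma2\norm{U}_F^2-\ip{V}{U}+\rho\norm{U}_1+\text{const}.
\]
Zeroing entries of a matrix enlarges the subdifferential of $\norm{\cdot}_1$ at that matrix. Therefore
\[
V-\Gamma U_t\in\rho\,\partial\norm{U_t}_1\subseteq\rho\,\partial\norm{Z_{t+1}}_1,
\]
that is, $\Gamma(Z_{t+1}-U_t)\in\partial q(Z_{t+1})$. By strong convexity,
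\begin{equation}\label{eq:threepoint}
q(Z_{t+1})\le q(\Ts)-\frac\Gamma2e_{t+1}^2+\Gamma\ip{U_t-Z_{t+1}}{\Ts-Z_{t+1}} .
\end{equation}
Let $\tau=\norm{U_t-Z_{t+1}}_\infty$. The last inner product involves only positions outside $\cA_{t+1}$, where $\Ts-Z_{t+1}$ has at most $m$ nonzero entries. It is thus at most $\tau\sqrt m\,e_{t+1}$.

If $\tau>0$, then $32\kappa m$ positions were admitted. At each of them $Z_t$ vanishes and $Z_{t+1}$ has magnitude at least $\tau$. Hence $d_t^2\ge32\kappa m\tau^2$, and the last term of \eqref{eq:threepoint} is at most
\[
\frac{\Gamma d_te_{t+1}}{\sqrt{32\kappa}}\le\frac\kappa8d_t^2+\frac{\Gamma^2}{16\kappa^2}e_{t+1}^2\le\frac\kappa8d_t^2+\frac1{32}e_{t+1}^2 .
\]
Substituting the definition of $q$ in \eqref{eq:threepoint} gives the claim.
\end{proof}

Since $X_{t+1}-Y_t=\theta(Z_{t+1}-Z_t)$ and $2\kappa^2\theta=\kappa/8$, smoothness and then convexity of $f_0$ give
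\begin{align*}
f_0(X_{t+1})&\le f_0(Y_t)+\ip{\phi(Y_t)}{X_{t+1}-Y_t}+\theta\frac\kappa8d_t^2\\
&\le(1-\theta)f_0(X_t)+\theta\Big(f_0(\Ts)+\ip{\phi(Y_t)}{Z_{t+1}-\Ts}+\frac\kappa8d_t^2\Big).
\end{align*}
Also $g_0(X_{t+1})\le(1-\theta)g_0(X_t)+\theta g_0(Z_{t+1})$. The matrix $Z_{t+1}-\Ts$ has at most $K$ nonzero entries. So if $\norm{G_t-\phi(Y_t)}_\infty\le\xi_t$, then
\[
\ip{\phi(Y_t)-G_t}{Z_{t+1}-\Ts}\le\xi_t\sqrt K\,e_{t+1}=\frac{R_te_{t+1}}4\le\frac{R_t^2}2+\frac{e_{t+1}^2}{32}.
\]
Combining these bounds with Lemma \ref{lem:admission}, and writing $\gamma=\frac\kappa4+\frac1{16}$,
\[
\Delta(X_{t+1})+\theta\gamma\,e_{t+1}^2\le(1-\theta)\Delta(X_t)+\theta\frac\kappa4e_t^2+\frac\theta2R_t^2 .
\]
As $\frac\kappa4\le(1-\theta)\gamma$, the quantity $\Psi_t=\Delta(X_t)+\theta\gamma e_t^2$ satisfies
\[
\Psi_{t+1}\le(1-\theta)\Psi_t+\frac\theta2R_t^2 .
\]

By \eqref{eq:kkt} and \eqref{eq:assumption},
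\[
F(X_0)=p\log\kappa+\kappa^{-1}\Tr(S+\rho I)\le p\log\kappa+p,\qquad F(\Ts)=p-\log\det\Ts\ge p .
\]
Moreover $e_0^2\le p$ and $\frac1{64}\le\theta\gamma\le\frac1{32}$. Thus $\Psi_0\le p\log\kappa+p/32\le R_0^2$, and $\Psi_t\le R_t^2$ by induction. It follows that $e_t\le8R_t$ and, by \eqref{eq:growth}, that $\norm{X_t-\Ts}_F\le\sqrt8R_t$. The bound for $Y_t$ follows by convexity. Finally, $8R_T^2\le8p\kappa e^{-T/(32\kappa)}\le\sigma^2$.\qed

\subsection{Proof of Theorem \ref{thm:gradient}}\label{app:gradient}

The outlying eigenvalues are removed first. Let $\psi(x)=\sgn(x)(|x|-2B)_+$, acting on eigenvalues.

\begin{lemma}\label{lem:deflation}
Let $Y$ be symmetric with at most $r$ eigenvalues of modulus greater than $B$, where $1\le r<p$. Let $\Omega$ be a $p\times r$ standard Gaussian matrix, let $q\ge1$, and let $P$ be the orthogonal projector onto the range of $Y^q\Omega$. With probability at least $1-2\delta$,
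\[
\norm{\psi(PYP)-\psi(Y)}_F^2\le4\omega\norm{Y}_F^2,\qquad\text{where }\omega=2^{-q}p^{5/2}\delta^{-3/2}.
\]
\end{lemma}

\begin{proof}
Let the columns $u_1,\dots,u_r$ of $U$ be orthonormal eigenvectors for the $r$ eigenvalues $\lambda_i$ of largest modulus. Then $\Omega_1=U^T\Omega$ is a square standard Gaussian matrix. The norm of a row of $\Omega_1^{-1}$ is the reciprocal of the distance from one column of $\Omega_1$ to the span of the others, and this distance is distributed as $|\mathcal N(0,1)|$. So all rows have norm at most $r/\delta$, except with probability $\delta$. By Markov's inequality, $\norm{\Omega}_F^2\le pr/\delta$ except with probability $\delta$. Outside these two events, $2^{-q}\norm{\Omega}_2\norm{\Omega_1^{-1}}_2\le\omega$.

Suppose that $|\lambda_i|>2B$, and let $x$ be the $i$th column of $\lambda_i^{-q}\Omega_1^{-1}$. Then
\[
Y^q\Omega x=u_i+Y^q(I-UU^T)\Omega x .
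\]
The last term has norm at most $\omega$, so $\norm{(I-P)u_i}_2\le\omega$. For $J=\psi(Y)$ this gives $\norm{(I-P)J}_F\le\omega\norm{Y}_F$, and hence $\norm{J-PJP}_F\le2\omega\norm{Y}_F$.

By \cite[Theorem 2.1]{Cai}, $J$ minimizes the $1$-strongly convex function
\[
\Phi(M)=\tfrac12\norm{M}_F^2-\ip{M}{Y}+2B\norm{M}_\ast ,
\]
where $\norm{\cdot}_\ast$ is the nuclear norm. The same result, applied to $PYP$, shows that $\psi(PYP)$ minimizes $\Phi$ among matrices with $M=PMP$. Passing from $J$ to $PJP$ increases neither norm. Therefore
\[
\tfrac12\norm{\psi(PYP)-J}_F^2\le\Phi(PJP)-\Phi(J)\le\ip{J-PJP}{Y}\le2\omega\norm{Y}_F^2 .\qedhere
\]
\end{proof}

The next lemma is CountSketch \cite{Charikar}, arranged in two levels to save memory.

\begin{lemma}\label{lem:sketch}
Let $M$ be a $p\times p$ matrix and let $1\le N\le p$. Using $\Ot(N)$ products of $M$ with vectors, $\Ot(p^2)$ other operations and $\Ot(p)$ memory, one can generate estimates of all entries of $M$, one after another. With probability at least $1-\delta$, every error is at most $\norm{M}_2/\sqrt N$.
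\end{lemma}

\begin{proof}
Let $L$ be the least odd integer with $4p^22^{-L}\le\delta$. Assign each column index independently to one of $N$ groups, uniformly at random, and process the groups one at a time. For each group, repeat the following $L$ times independently.

Assign each index $l$ of the group to one of $16L$ buckets and give it a sign $s_l$, all independently and uniformly. For each bucket, multiply $M$ by the vector that has entries $s_l$ on the bucket and $0$ elsewhere. Estimate $M_{ij}$ by $s_j$ times the $i$th entry of the product for the bucket containing $j$.

The output for $M_{ij}$ is the median of its $L$ estimates. Each group needs $16L^2$ products, which are discarded afterwards. This gives the stated cost.

For the error, assume $\norm{M}_2=1$. Fix a row $i$ and put $w_l=\min\{1,NM_{il}^2\}$, so that $\sum_lw_l\le N$. For any group $C$, since $2^w\le1+w$ on $[0,1]$,
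\[
\mathbb E\,2^{\sum_{l\in C}w_l}\le\prod_l(1+w_l/N)\le e .
\]
Hence, except with probability $ep^22^{-L}$, we have $\sum_{l\in C}w_l\le L$ for all rows and all groups. Condition on such a grouping.

One estimate of $M_{ij}$ has error $\sum s_js_lM_{il}$, where the sum is over the other indices $l$ in the bucket of $j$. Given the buckets, Chebyshev's inequality bounds the probability that its modulus exceeds $N^{-1/2}$ by $\min\{1,\sum NM_{il}^2\}\le\sum w_l$. Averaged over the buckets, this is at most $L/(16L)=1/16$. The median therefore fails with probability at most $2^L16^{-L/2}=2^{-L}$. A union bound over the entries completes the proof.
\end{proof}

We now prove Theorem \ref{thm:gradient}, using both lemmas with $\delta/3$ in place of $\delta$. If $K\ge p^2$, diagonalization takes $\Ot(pK)$ operations and $O(K)$ memory. Assume $K<p^2$ and take $r,B,N$ from \eqref{eq:rBN}. Then $1\le r<p$ and $K/2\le pr\le K$.

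\emph{Deflation.} By Weyl's inequality, the $(r+1)$st singular value of $Y$ is at most
\[
\norm{\Ts}_2+\norm{Y-\Ts}_F/\sqrt r\le B .
\]
Also $\norm{Y}_F\le\sqrt p+8R\le9\sqrt{p\kappa}$. Put $\widehat Y=Y-\psi(PYP)$. By Lemma \ref{lem:deflation}, a value $q=\Ot(1)$ fixed in advance gives
\[
\norm{\widehat Y-(Y-\psi(Y))}_F\le\xi/(16\kappa^2).
\]
The matrix $Y-\psi(Y)$ is $Y$ with its eigenvalues clipped to $[-2B,2B]$. Since $2B\ge2$, clipping does not change $\phi(Y)$. Consequently $\norm{\widehat Y}_2\le3B$ and $\norm{\phi(\widehat Y)-\phi(Y)}_F\le\xi/4$.

If the columns of $Q$ are an orthonormal basis for the range of $Y^q\Omega$, then $\psi(PYP)=Q\,\psi(Q^TYQ)\,Q^T$. These factors take $\Ot(rK+pr^2)=\Ot(pK)$ operations and $O(K)$ memory. Afterwards a product with $\widehat Y$ costs $O(K+pr)=O(K)$.

\emph{Approximation and sketching.} Let $\widehat\phi$ be the interpolant of Lemma \ref{lem:phi} on $[-3B,3B]$, and let $M=\widehat\phi(\widehat Y)$. By the choice of $\nu$, $\norm{M-\phi(Y)}_2\le\xi/2$, and so $\norm{M}_2\le4\kappa$. If $N=p$, compute the columns of $M$ one at a time. Otherwise apply Lemma \ref{lem:sketch}, whose error is at most $4\kappa/\sqrt N\le\xi/2$. Use the values with $i\le j$ to define the symmetric matrix $G_t$. Then $\norm{G_t-\phi(Y)}_\infty\le\xi$.

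\emph{Cost.} The degree of $\widehat\phi$ is $\Ot(\kappa B)=\Ot(\kappa^{3/2}p^{1/2})$. Since $K\ge\kappa^2p$, its coefficients fit within both budgets. By the Chebyshev recurrence, a product with $M$ costs $\Ot(\kappa BK)$. It remains to bound $NB$. A minimum is at most a geometric mean, so
\[
N\le1+\min\Big\{p,\frac{1024\kappa^2K}{R^2}\Big\}\le1+\frac{32\kappa\sqrt{pK}}{R}.
\]
Using $N\le p$, $R\le\sqrt{p\kappa}$ and $r\ge K/(2p)$,
\[
NB=N+\frac{8NR}{\sqrt r}\le p+8R+256\kappa\sqrt{pK/r}=O(\kappa p).
\]
The total is $\Ot(\kappa NBK+pK)=\Ot(\kappa^2pK)$. All loop lengths were fixed in advance, so the bounds on the cost hold even when the hypotheses fail.\qed

\subsection{Proof of Lemma \ref{lem:test}}\label{app:test}

Let $\zeta=1/(16\kappa^2)$ and $j=\lceil2\kappa\log p\rceil$. The test first checks, column by column, that
\begin{equation}\label{eq:spectest}
\norm{(I-X)^j}_F\le\big(1-\tfrac1{2\kappa}\big)^j .
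\end{equation}
If this fails, it rejects. If it holds, the spectrum of $X$ lies in $[\frac1{2\kappa},2-\frac1{2\kappa}]$. Then $\Ot(\kappa)$ terms of $X^{-1}=\sum_{i\ge0}(I-X)^i$ suffice to compute $\norm{\cT_\zeta(X)-X}_F$ to within $\zeta\sigma_1/16$, again column by column. The test accepts if the computed value is at most $3\zeta\sigma_1/16$. The cost is as stated.

Under \eqref{eq:spectest}, every symmetric matrix in the closed Frobenius ball of radius $\sigma_1$ about $X$ has spectrum in $[\frac1{4\kappa},2]$. By \eqref{eq:contraction}, $\cT_\zeta$ has Lipschitz constant $1-\zeta/4$ on this ball. If the test accepts, then $\norm{\cT_\zeta(X)-X}_F\le\zeta\sigma_1/4$, so $\cT_\zeta$ maps the ball into itself. The ball then contains a fixed point, which must be $\Ts$. This proves the first property.

Under the hypotheses of the second, $\norm{I-X}_2\le1-\frac3{4\kappa}\le(1-\frac1{2\kappa})(1-\frac1{4\kappa})$. As $\sqrt p\,(1-\frac1{4\kappa})^j\le1$, condition \eqref{eq:spectest} holds. Moreover $\norm{\cT_\zeta(X)-X}_F\le2\norm{X-\Ts}_F\le\zeta\sigma_1/8$, so the test accepts.\qed

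\subsection{Proof of Theorem \ref{thm:gista}}\label{app:gista}

\emph{A four-dimensional model.} For a small constant $c>0$, let $y^\ast=-c^3/(1-c)$ and
\[
w=\begin{pmatrix}1&y^\ast&2c&c\\ y^\ast&1&c^2-c&2c\\ 2c&c^2-c&1&c\\ c&2c&c&1\end{pmatrix}.
\]
The Schur complement of the lower right $2\times2$ block is diagonal, so $[w^{-1}]_{12}=0$. Since $w^{-1}=2I-w+O(c^2)$, every other off-diagonal entry of $w^{-1}$ has the sign opposite to that of $w$. For small $c$ we also have $\frac23I\preceq w^{-1}\preceq\frac43I$, $\norm{w-I}_F\le\frac23$ and $\norm{w^{-1}-I}_F\ge2c$. Fix such a $c$, small enough also for \eqref{eq:Sj} below to be positive definite.

Let $\Pi$ zero the entries $(1,2)$ and $(2,1)$ of a $4\times4$ matrix, and let $a=\Pi(w-I)$. Then $[a^2]_{12}=2c^3$. Given the steps $\zeta_t$, put
\[
\tau_t=\sum_{s<t}\zeta_s,\qquad x_0=I,\qquad x_{t+1}=x_t+\zeta_t\,\Pi(x_t^{-1}-w).
\]
Interpolate linearly to obtain a path $x(\tau)$ with $x(\tau_t)=x_t$, and let $y(\tau)=[x(\tau)^{-1}]_{12}$. Only the part $\tau\le\frac14$ of this path is used. The next lemma shows that $y$ initially increases from $0$, away from its optimal value $y^\ast<0$.

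\begin{lemma}\label{lem:model}
There is a constant $\bar\tau\in(0,c/4]$, independent of the steps, such that for $0<\tau\le\bar\tau$ the matrix $x(\tau)$ has the sign pattern of $w^{-1}$, and
\[
\norm{x(\tau)-I}_F\le\tau,\qquad2c^3\tau\le\dot y(\tau)\le6c^3\tau
\]
wherever the derivative exists. In particular $c^3\tau^2\le y(\tau)\le3c^3\tau^2\le c^3$.
\end{lemma}

\begin{proof}
While $\norm{x_t-I}_F\le\frac14$, the speed of the path is at most $\frac13+\frac23=1$. This gives the first bound. It follows that $\dot x=-a+O(\tau)$ and $x=I-\tau a+O(\tau^2)$, with absolute constants, which gives the sign pattern. Since $\dot x_{12}=0$ and $x^{-1}=I+\tau a+O(\tau^2)$,
\[
\dot y=-[x^{-1}\dot xx^{-1}]_{12}=2\tau[a^2]_{12}+O(\tau^2)=4c^3\tau+O(\tau^2).\qedhere
\]
\end{proof}

\emph{The instance.} Let $n$ be a large power of two, and let $H$ be the Sylvester--Hadamard matrix of order $n$. It is symmetric with entries $\pm1$, $H^2=nI$ and $\one^TH\one=n$. Let $E=(H+\one\one^T)/2$ be the indicator of its positive entries. Define
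\[
\Lambda(x)=Q(x\otimes I_n)Q,\qquad Q=\operatorname{diag}(H/\sqrt n,I_n,I_n,I_n).
\]
The map $\Lambda$ preserves inverses and spectra. The $n\times n$ blocks $(1,l)$ and $(l,1)$ of $\Lambda(x)$ equal $x_{1l}H/\sqrt n$ for $l\ne1$, and every other block $(k,l)$ equals $x_{kl}I$.

Let $\rho=c/\sqrt n$ and $\mu=\gamma n^{-1/3}$, where the constant $\gamma>0$ is chosen below. Define levels $z_j=\mu(j^{4/3}-1)$ for $j\ge0$, and let $J$ be the largest index with $z_J\le c^3$. Then $J$ is of order $n^{1/4}$, and $z_0\ge y^\ast$ for large $n$. Let $\Sigma$ be the entrywise sign matrix of $\Lambda(w^{-1})$. For $0\le j\le J$, put $\beta_j=(c-z_j)/(2\sqrt n)\in[0,\rho]$ and
\begin{equation}\label{eq:Sj}
S^{(j)}=\Lambda(\Pi w)-\rho\Sigma+\beta_j\left[\begin{pmatrix}\one\one^T-I&-2E\\-2E&\one\one^T-I\end{pmatrix}\oplus0_{2n}\right].
\end{equation}
Let $v=(\one^T,-\one^T,0,0)^T/\sqrt{2n}$. Then $S^{(j)}-2n\beta_jvv^T$ is within $O(c)$ of $I$ in spectral norm, with an absolute constant. So $S^{(j)}\succ0$. Its diagonal entries equal $1-\rho$.

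The solution for $S^{(j)}$ is $\Lambda(w^{-1})$. To verify \eqref{eq:kkt}, note that $\Lambda(w)-S^{(j)}$ equals $\rho\Sigma$ on the support of $\Sigma$. In block $(1,2)$ its entries are $(c+y^\ast-z_j)/\sqrt n$ and $-y^\ast/\sqrt n$, and elsewhere they are $0$ or $-\beta_j$. All of these lie in $[-\rho,\rho]$.

Take $S=S^{(0)}\oplus\dots\oplus S^{(J)}$, so that $p=4n(J+1)$ is of order $n^{5/4}$. The solution and the iterates are block diagonal. The components $\Theta^{(j)}_t$ evolve separately, with common step sizes.

\emph{Comparison with the model.} Fix $j$, let $\cT_\zeta$ refer to $S^{(j)}$, and suppose that $\tau_t\le\bar\tau$. Write $g_t=(y(\tau_t)-z_j)_+$. Two facts are needed.
\begin{enumerate}
\item[(a)] For every $\zeta>0$, block $(1,2)$ of $\cT_\zeta(\Lambda(x_t))$ is $\zeta g_tE/\sqrt n$. Blocks $(1,1)$ and $(2,2)$ are multiples of $I$, with factor at most $2+\zeta$.
\item[(b)] If $\tau_{t+1}\le\bar\tau$, then $\cT_{\zeta_t}(\Lambda(x_t))$ equals $\Lambda(x_{t+1})$ outside blocks $(1,2)$ and $(2,1)$.
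\end{enumerate}
To see this, consider the matrix to which $\eta_{\zeta\rho}$ is applied. In block $(1,2)$ its entries are $\zeta(c+y(\tau_t)-z_j)/\sqrt n$ where $H$ is positive, and $-\zeta y(\tau_t)/\sqrt n$ where $H$ is negative. On the support of $\Sigma$ it equals $\Lambda(x_t+\zeta\Pi(x_t^{-1}-w))+\zeta\rho\Sigma$. Its remaining entries are $0$ or $-\zeta\beta_j$, and are thresholded to zero. Both facts now follow from Lemma \ref{lem:model}.

Let $d_t=\norm{\Theta_t^{(j)}-\Lambda(x_t)}_F$. If $d_s\le\frac14$, both matrices are at least $\frac12I$, and the factor in \eqref{eq:contraction} is at most $\max\{1,4\zeta_s\}$. For $s<t$ we have $\zeta_s\le\bar\tau\le\frac14$, so (a) and (b) give $d_{s+1}\le d_s+\sqrt{2n}\,\zeta_sg_s$. Since $y$ is increasing, induction yields
\begin{equation}\label{eq:deviation}
d_t\le\sqrt{2n}\int_0^{\tau_t}(y(\tau)-z_j)_+\,d\tau,\qquad\text{provided the right side is at most }\tfrac14 .
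\end{equation}
In that case, positive definiteness of the next iterate, together with (a), \eqref{eq:contraction} and $\one^TE\one\ge n^2/2$, gives
\[
0<v^T\Theta^{(j)}_{t+1}v\le2+\zeta_t-\tfrac12\zeta_tg_t\sqrt n+\tfrac14(1+4\zeta_t).
\]
Consequently
\begin{equation}\label{eq:stepbound}
\zeta_t\le\frac{12}{g_t\sqrt n}\qquad\text{if in addition }g_t\sqrt n\ge8 .
\end{equation}

\emph{Some component always limits the step.} Given $t$ with $\tau_t\le\bar\tau$, choose $i\ge1$ with $z_i\le y(\tau_t)<z_{i+1}$, and take $j=i-1\le J$. Then
\[
\mu i^{1/3}\le z_i-z_{i-1}\le g_t\le z_{i+1}-z_{i-1}\le3\mu i^{1/3}.
\]
The integrand in \eqref{eq:deviation} is at most $g_t$. By Lemma \ref{lem:model}, it vanishes outside an interval $[\tau',\tau_t]$ with $c^3(\tau_t^2-\tau'^2)\le g_t$. If $i=1$, use $\tau_t-\tau'\le(g_t/c^3)^{1/2}$. If $i\ge2$, use $\tau_t-\tau'\le g_t/(c^3\tau_t)$ together with $3c^3\tau_t^2\ge z_i\ge\mu i^{4/3}/2$. In both cases the integral is at most $C\mu^{3/2}$, where $C$ depends only on $c$.

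The right side of \eqref{eq:deviation} is therefore at most $\sqrt2\,C\gamma^{3/2}$, and we fix $\gamma$ so that this is at most $\frac14$. For large $n$, \eqref{eq:stepbound} applies and gives
\[
\zeta_t\le12\,\gamma^{-1}n^{-1/6}i^{-1/3}.
\]
So every step taken from a time $\tau_t\le\bar\tau$ is $O(n^{-1/6})$. If moreover $\tau_t\ge\bar\tau/2$, then $z_{i+1}>c^3\bar\tau^2/4$, so $i=\Omega(n^{1/4})$ and $\zeta_t=O(n^{-1/4})$. It follows that $\tau_t\le\bar\tau$ during the first $\Omega(n^{1/4})=\Omega(p^{1/5})$ iterations. At each of them, the component chosen above satisfies
\[
\norm{\Theta_t^{(j)}-\Lambda(w^{-1})}_F\ge\sqrt n\,\norm{x_t-w^{-1}}_F-\tfrac14\ge c\sqrt n-\tfrac14\ge1 .
\]

For the last claim, the solution has $m_0=O(n^{9/4})$ nonzero entries. Append to $S$ the block $(1-\rho)I$ of order $m_0$, on which the solution and all iterates equal $I$. The new instance has $\norm{\Ts}_0\le2p$ and $p=O(n^{9/4})$.\qed

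\subsection{Proof of Theorem \ref{thm:clique}}\label{app:clique}

\emph{From cliques to cycles.} This step is the construction of \cite{Lincoln}. Let $V$ be the vertex set of the given graph. Form a graph on $(\mathbb Z/k\mathbb Z)\times V^\ell$ by joining $(i,v_0,\dots,v_{\ell-1})$ to $(i+1,v_1,\dots,v_\ell)$ whenever $v_0,\dots,v_\ell$ are distinct and pairwise adjacent. It has $p=kn^\ell$ vertices and at most $kn^{\ell+1}$ edges. Let $A$ be its adjacency matrix.

Along a closed walk of odd length, the changes $\pm1$ of the first coordinate sum to a nonzero multiple of $k$. So there is no odd closed walk shorter than $k$. A closed walk of length $k$ goes once around the layers. It corresponds to a cyclic sequence of $k$ elements of $V$ in which any $\ell+1$ consecutive ones are pairwise adjacent. Since $k=2\ell+1$, this is a $k$-clique. Hence a $k$-clique exists if and only if $\Tr A^k>0$.

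\emph{The instances.} Let $\Pi$ now zero the entries of a matrix outside the diagonal and the edges. For complex $t$ with $|t|\le1/(8p)$, consider the equation
\begin{equation}\label{eq:fixedpoint}
M=tA-\Pi(M^2+M^3+\cdots)
\end{equation}
for a complex symmetric matrix $M$. On $\norm{M}_F\le\frac14$, the right side has Lipschitz constant $\sum_{j\ge2}j4^{1-j}=\frac79$. Since $\norm{A}_F\le p$, it maps the ball of radius $2p|t|$ into itself. Iteration from $0$ therefore converges uniformly to an analytic solution $M(t)=\sum_{j\ge1}t^jM_j$ with $\norm{M(t)}_F\le2p|t|$. Cauchy's estimate gives $\norm{M_j}_F\le\frac14(8p)^j$.

Now let $t=\pm(8p)^{-k}$, and take
\[
\rho=|t|,\qquad S=(1-\rho)I+2tA\succ0,\qquad\Theta(t)=I-M(t).
\]
We have $\norm{M^2+M^3+\cdots}_F\le6p^2t^2<\rho$, and $\Pi(\Theta(t)^{-1})=I+tA$ by \eqref{eq:fixedpoint}. Thus $\Theta(t)^{-1}-S$ equals $\rho$ on the diagonal, equals $-t$ on the edges, and has magnitude less than $\rho$ elsewhere. On the edges, $\Theta(t)$ has the sign of $-t$. By \eqref{eq:kkt}, $\Theta(t)$ is the solution. It has condition number at most $5/3$ and at most $p+2kn^{\ell+1}$ nonzero entries.

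\emph{Reading off the cycles.} By \eqref{eq:fixedpoint}, $M_1=A$, and for $j\ge2$,
\[
M_j=-\Pi\sum_{s\ge2}\ \sum_{j_1+\dots+j_s=j}M_{j_1}\cdots M_{j_s}.
\]
We claim that for $j\le k-2$, the matrix $M_j$ is diagonal if $j$ is even and has zero diagonal if $j$ is odd. Assume this for all smaller indices. A nonzero $(u,v)$ entry of $M_{j_1}\cdots M_{j_s}$ then gives a walk from $u$ to $v$ whose length is the number of odd $j_i$. This length is at most $j$ and has the parity of $j$. A violation of the claim would thus produce an odd closed walk shorter than $k$, which is impossible.

For $j=k-1$ and an edge $uv$, the same argument shows that only the product with all $j_i=1$ contributes. Therefore $\Tr(AM_j)=0$ for even $j<k-1$, and $\Tr(AM_{k-1})=-\Tr A^k$. For $t=(8p)^{-k}$ it follows that
\[
\big|\Tr(A\Theta(t))+\Tr(A\Theta(-t))-2t^{k-1}\Tr A^k\big|\le\frac p2\sum_{j\ge k+1}(8pt)^j\le p(8pt)^{k+1}\le\frac{t^{k-1}}4 .
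\]
Frobenius errors of $(8p)^{-k^2}$ in the two solutions change the sum of the two traces by at most $2p(8p)^{-k^2}\le t^{k-1}/4$. The integer $\Tr A^k$ is then recovered by rounding.\qed

\end{document}
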